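# Joining and Splitting Distributions on Permutations by Counting Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributions on permutations are often stored through their low-frequency Fourier coefficients. Huang, Guestrin, Jiang and Guibas showed that this representation is compatible with probabilistic independence: their *Join* and *Split* algorithms pass between two independent factors and the joint distribution without losing any marginal of order $s$. Their argument uses the Littlewood-Richardson rule. We prove both guarantees, for all clique sizes and all orders, directly from the construction of the irreducible representations. When these are written as Specht's spaces of polynomials, the frequency of a representation is the number of variables in each monomial. Split is then an inclusion of one space in another, and Join holds because a monomial of an antisymmetric polynomial can omit at most one variable. The same count gives the correspondence between marginals and Fourier coefficients, so no decomposition rule is needed at any stage.

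## 1 Introduction

Ranking and tracking problems call for distributions over the $n!$ permutations of $n$ objects. One way to keep such a distribution manageable is to store only its low-frequency Fourier coefficients (Huang et al., 2007; Kondor et al., 2007). Another is to divide the objects into independent cliques. A tracker following two teams that never mix, for instance, can keep one belief per team and merge the beliefs when the teams meet.

Huang et al. (2009) combined these ideas in two algorithms, *Join* and *Split*, which later became subroutines for models of ranked data (Huang and Guestrin, 2010). Their main result says that the algorithms respect the bandlimit. Join obtains the $s^{th}$-order marginals of the joint distribution from those of the factors (their Theorem 9), and Split does the reverse (their Theorem 10 and Corollary 11). The existing routes to this result that we know of use substantial machinery in two places:

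- **Locating the blocks.** One must know which irreducibles of $S_p\times S_q$ occur in a low-frequency irreducible of $S_n$. Huang et al. use the Littlewood-Richardson rule.¹ The required facts also follow from a dominance bound which McNamara (2008, Proposition 3.1) derives from that rule. A lighter textbook route uses the branching rule for Join and Pieri's rule for Split.
- **Passing between marginals and coefficients.** Huang et al. quote the reconstruction of marginals as their Theorem 7, a consequence of Young's rule. Ellis et al. (2011, Theorem 7) and Hamaker and Rhoades (2025, Theorem 3.5) prove the two-way correspondence using the branching rule.

Each of these rules computes multiplicities exactly, and each needs its own proof after the irreducibles have been constructed. The guarantees, however, only require certain multiplicities to be zero and certain others to be nonzero. Our contributions are as follows:

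- We replace all of these rules by one elementary count (Lemma 2) and one product identity (Equation 5.4).
- We deduce the Join and Split guarantees in full (Theorems 6 and 7, Corollary 8), assuming no lemma of Huang et al.
- We show that the same count handles bandlimits given by arbitrary partitions (Proposition 9).

The ingredients are classical. The polynomials are due to Specht (1935), and Lemma 2 is a polynomial form of the usual column argument for Specht modules (James, 1978, Section 4; Sagan, 2001, Section 2.4). Moustrou et al. (2019, Section 5.2) use, as we do, the fact that an equivariant image of a Specht polynomial still alternates. Embeddings that lengthen the first row are familiar from representation stability (see Zemel, 2025, for a polynomial version). What we add is the observation that these ingredients alone prove the theorem. The proofs are collected in the appendix.

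¹ Our account of their proof follows their main text. We have not seen the appendix to which it refers.

## 2 Distributions and their marginals

Let $h$ be a distribution on $S_n$, and let $0\le s<n$. The *$s^{th}$-order marginals* of $h$ are the numbers

$$h(\sigma(I)=J)=\sum_{\sigma:\ \sigma(i_1)=j_1,\dots,\sigma(i_s)=j_s}h(\sigma),$$

where $I$ and $J$ range over $s$-tuples of distinct indices. They are also called the marginals of *type* $\lambda^{MIN}=(n-s,1,\dots,1)$.

We write partitions in weakly decreasing order and pad them with zeros, so that $\mu+\nu$ can be formed coordinatewise. For partitions of the same integer, $\lambda\trianglerighteq\kappa$ means that $\lambda_1+\dots+\lambda_r\ge\kappa_1+\dots+\kappa_r$ for every $r$. Define the *order* of a partition $\lambda$ of $n$ by $\operatorname{ord}(\lambda)=n-\lambda_1$. Then

$$\lambda\trianglerighteq\lambda^{MIN}\iff\operatorname{ord}(\lambda)\le s.\tag{2.1}$$

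Indeed, the right side is the dominance inequality for $r=1$. When it holds, the $r^{th}$ partial sum of $\lambda$ is at least $\min(n,\,n-s+r-1)$, which is the $r^{th}$ partial sum of $\lambda^{MIN}$.

Throughout, $n=p+q$ with $p,q\ge1$, and the two cliques are $X=\{1,\dots,p\}$ and $\bar X=\{p+1,\dots,n\}$. The permutations preserving both cliques form the subgroup $S_p\times S_q$, whose elements we write as $\sigma=(\sigma_p,\sigma_q)$. For distributions $f$ on $S_p$ and $g$ on $S_q$, the joint distribution $h=f\cdot g$ equals $f(\sigma_p)g(\sigma_q)$ on this subgroup and zero elsewhere.

## 3 The first-order case

We first illustrate the argument at $s=1$, with $p,q\ge2$. Give each object a variable, and let permutations act on polynomials by $\sigma x_i=x_{\sigma(i)}$. The first-order Fourier coefficient of $h$ is the matrix of $\sum_\sigma h(\sigma)\sigma$ on the span of the differences $x_j-x_i$. Under $S_p\times S_q$, this space is the direct sum of

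- the span of the differences within $X$,
- the span of the differences within $\bar X$, and
- the fixed line spanned by $q\sum_{i\in X}x_i-p\sum_{i\in\bar X}x_i$.

For $h=f\cdot g$, the coefficient therefore has three diagonal blocks: the first-order coefficient of $f$, that of $g$, and the number 1. Join writes these blocks, and Split reads them.

A difference within $X$ is already a difference within $\{1,\dots,n\}$, which explains why the coefficient of $f$ appears. On the other hand, no nonzero linear form changes sign under every swap among three variables, so nothing that behaves like $(x_2-x_1)(x_3-x_1)(x_3-x_2)$ can appear. Both observations extend to every order.

## 4 Fourier coefficients as operators on polynomials

**Specht polynomials.** Higher frequencies are described by products of differences.

**Definition 1.** A *grouping* $C$ of $\{1,\dots,n\}$ is a division into disjoint nonempty sets, called *columns*. Its *shape* is the partition $\lambda$ in which $\lambda_r$ counts the columns of size at least $r$. Put

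$$\Delta_C=\prod_{\substack{i<j\\ \text{in the same column}}}(x_j-x_i),\qquad V_\lambda=\operatorname{span}\{\Delta_C: C\text{ has shape }\lambda\}.$$

A polynomial *alternates on $C$* if it is negated by every swap of two variables in the same column.

The polynomial $\Delta_C$ is a product of Vandermonde determinants, one for each of the $\lambda_1$ columns, so it alternates on $C$. Since $\sigma\Delta_C=\pm\Delta_{\sigma C}$, the space $V_\lambda$ is a representation of $S_n$. For example, $V_{(n)}$ consists of the constants, and $V_{(n-1,1)}$ is the space of Section 3.

**Background.** We work over $\mathbb C$ and cite three standard facts. Each is already needed to define the algorithms.

1. The spaces $V_\lambda$ form a complete list of the inequivalent irreducibles of $S_n$, with their usual labels (Specht, 1935; Sagan, 2001, Theorem 2.4.6). They are the textbook Specht modules, with each tabloid written as the monomial $\prod_i x_i^{\operatorname{row}(i)-1}$ (Grinberg, 2025, Theorem 5.6.1).
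2. A finite-dimensional representation of a finite group is a direct sum of irreducibles, and an irreducible occurs in the sum exactly when it is isomorphic to a subrepresentation (Maschke's theorem and Schur's lemma; Sagan, 2001, Sections 1.5–1.6).
3. The irreducibles of $S_p\times S_q$ are the products $V_\mu\otimes V_\nu$, for partitions $\mu$ of $p$ and $\nu$ of $q$ (Sagan, 2001, Theorem 1.11.3).

Fix any basis of $V_\lambda$, and let $\rho_\lambda(\sigma)$ be the matrix of $\sigma$. The *Fourier coefficient* of $h$ at $\lambda$ is $\hat h_\lambda=\sum_\sigma h(\sigma)\rho_\lambda(\sigma)$.

**Counting variables.** The *monomials of* a polynomial are those with nonzero coefficient. A monomial *contains* the variables that have positive exponent in it.

**Lemma 2.** *Let $\lambda$ be a partition of $n$.*

*(a) Every monomial of a polynomial in $V_\lambda$ contains exactly $\operatorname{ord}(\lambda)$ variables.*

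*(b) Every monomial of a polynomial that alternates on a grouping of shape $\lambda$ contains at least $\operatorname{ord}(\lambda)$ variables.*

To apply a permutation to a monomial in $s$ variables, one only needs to know where $s$ objects go. This links the lemma to marginals.

**Proposition 3.** *The $s^{th}$-order marginals of $h$ and the coefficients $\{\hat h_\lambda:\operatorname{ord}(\lambda)\le s\}$ determine each other, through linear maps that do not depend on $h$.*

## 5 Independence and the bandlimit

By Facts 2 and 3, there are multiplicities $c^\lambda_{\mu\nu}\ge0$ and invertible *coupling matrices* $L_\lambda$ such that, for every $\sigma\in S_p\times S_q$,

$$L_\lambda\,\rho_\lambda(\sigma)\,L_\lambda^{-1}=\bigoplus_{\mu,\nu}\ \bigoplus_{t=1}^{c^\lambda_{\mu\nu}}\rho_\mu(\sigma_p)\otimes\rho_\nu(\sigma_q).\tag{5.1}$$

Our statements hold for every choice of bases and coupling matrices. This includes the real orthogonal choice of Huang et al., for which $L_\lambda^{-1}=L_\lambda^T$. Multiplying (5.1) by $h(\sigma)$ and summing gives, for any $h$ supported on $S_p\times S_q$,

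$$L_\lambda\,\hat h_\lambda\,L_\lambda^{-1}=\bigoplus_{\mu,\nu}\ \bigoplus_{t=1}^{c^\lambda_{\mu\nu}}\ \sum_{\sigma\in S_p\times S_q}h(\sigma)\,\rho_\mu(\sigma_p)\otimes\rho_\nu(\sigma_q).\tag{5.2}$$

When $h=f\cdot g$, the inner sum factors by bilinearity of $\otimes$. This proves the factorization formula of Huang et al. (their Proposition 8).

**Proposition 4.** *If $h=f\cdot g$, then for every partition $\lambda$ of $n$,*

$$\hat h_\lambda=L_\lambda^{-1}\Big(\bigoplus_{\mu,\nu}\ \bigoplus_{t=1}^{c^\lambda_{\mu\nu}}\hat f_\mu\otimes\hat g_\nu\Big)L_\lambda.\tag{5.3}$$

It remains to decide which blocks occur. Let $C$ be a grouping of $X$ of shape $\mu$, and let $D$ be a grouping of $\bar X$ of shape $\nu$. Counting columns of size at least $r$ shows that $C\cup D$ has shape $\mu+\nu$, and by definition

$$\Delta_C\,\Delta_D=\Delta_{C\cup D}.\tag{5.4}$$

This identity and Lemma 2 give all that we need to know about the multiplicities.

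**Lemma 5.** *For all partitions $\mu$ of $p$, $\nu$ of $q$ and $\lambda$ of $n$:*

*(a) $c^{\mu+\nu}_{\mu\nu}>0$.*

*(b) If $c^\lambda_{\mu\nu}>0$, then $\operatorname{ord}(\mu)+\operatorname{ord}(\nu)\le\operatorname{ord}(\lambda)$.*

### 5.1 Algorithms and guarantees

Fix $0\le s<n$. Following Huang et al., put $k=\min(s,p-1)$ and $\ell=\min(s,q-1)$, and define the partitions $\mu^{MIN}=(p-k,1,\dots,1)$ of $p$ and $\nu^{MIN}=(q-\ell,1,\dots,1)$ of $q$. No partition of $p$ has order above $p-1$, and likewise for $q$. Hence (2.1) gives

$$\begin{aligned}\mu\trianglerighteq\mu^{MIN}&\iff\operatorname{ord}(\mu)\le k\iff\operatorname{ord}(\mu)\le s,\\ \nu\trianglerighteq\nu^{MIN}&\iff\operatorname{ord}(\nu)\le \ell\iff\operatorname{ord}(\nu)\le s.\end{aligned}\tag{5.5}$$

**Join.** The Join algorithm evaluates (5.3) for each $\lambda\trianglerighteq\lambda^{MIN}$. By Lemma 5(b), it never asks for a coefficient that has been discarded.

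**Theorem 6** (Huang et al., 2009, Theorem 9)**.** *Let $h=f\cdot g$. From the marginals of $f$ of type $\mu^{MIN}$ and those of $g$ of type $\nu^{MIN}$, Join computes $\hat h_\lambda$ exactly for every $\lambda\trianglerighteq\lambda^{MIN}$. Its output determines the marginals of $h$ of type $\lambda^{MIN}$ exactly.*

**Split.** For each $\mu\trianglerighteq\mu^{MIN}$, the Split algorithm sets $\lambda=\mu+(q)$ and reads a $(\mu,(q))$-block of $L_\lambda\hat h_\lambda L_\lambda^{-1}$. For each $\nu\trianglerighteq\nu^{MIN}$, it sets $\lambda=(p)+\nu$ and reads a $((p),\nu)$-block. It then normalizes each factor to have total mass one. Lemma 5(a) ensures that these blocks exist.

**Theorem 7** (Huang et al., 2009, Theorem 10)**.** *Let $h=f\cdot g$. More generally, let $h$ be any distribution supported on $S_p\times S_q$, and let $f$ and $g$ be the laws of $\sigma_p$ and $\sigma_q$. For every $\mu\trianglerighteq\mu^{MIN}$, the partition $\lambda=\mu+(q)$ dominates $\lambda^{MIN}$, the matrix $L_\lambda\hat h_\lambda L_\lambda^{-1}$ has a $(\mu,(q))$-block, and every such block equals $\hat f_\mu$. The symmetric statement holds for $\hat g_\nu$, for every $\nu\trianglerighteq\nu^{MIN}$.*

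**Corollary 8** (Huang et al., 2009, Corollary 11)**.** *Under the same hypotheses, Split turns the marginals of $h$ of type $\lambda^{MIN}$ into Fourier coefficients that exactly determine the marginals of $f$ of type $\mu^{MIN}$ and those of $g$ of type $\nu^{MIN}$.*

**Dependent cliques.** Corollary 8 needs only the support condition, which Huang et al. call first-order independence. It therefore includes their Corollary 13, understood as a statement about marginals within each clique.

Their auxiliary Theorem 12 concerns arbitrary $h$, on the premise that Split ignores mass outside $S_p\times S_q$. We do not claim that extension, because the premise fails for the algorithm as written. Take $p=2$ and $q=s=1$. Then $V_{(2,1)}$ splits into the lines spanned by $v=x_2-x_1$ and $w=x_1+x_2-2x_3$. The identity $e$ and the transpositions $(1\,2)$ and $(1\,3)$ send $v$ to $v$, $-v$ and $\frac12v+\frac12w$, respectively. So the distributions

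$$h=\tfrac12\delta_e+\tfrac12\delta_{(1\,3)},\qquad h'=\tfrac78\delta_e+\tfrac18\delta_{(1\,2)}$$

give the same output, namely $\hat f_{(1,1)}=\frac34$ and $\hat f_{(2)}=\hat g_{(1)}=1$. Yet the event $\sigma(1)=1$ has probability $\frac78$ under $h'$. Under $h$ it has probability $\frac12$, or $1$ after conditioning on $S_2\times S_1$.

**Other bandlimits.** Huang et al. mention that their principle extends beyond partitions of the form $(n-s,1,\dots,1)$. Counting small exponents in place of zero exponents recovers the dominance bound cited in the introduction, and gives the extension in the following form.

**Proposition 9.** *Let $\kappa$ be any partition of $n$. A $(\mu,\nu)$-block occurs in (5.3) for some $\lambda\trianglerighteq\kappa$ if and only if $\mu+\nu\trianglerighteq\kappa$.*

## 6 Conclusion

The Join and Split guarantees follow from two properties of Specht polynomials. They multiply across disjoint sets of variables, and their monomials contain the fewest variables that their antisymmetry allows. An implementation must still compute the coupling matrices and multiplicities, and the Littlewood-Richardson rule remains useful for that purpose. The correctness of the algorithms can be established without it.

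## Appendix: Proofs

**Proof of Lemma 2.** A grouping of shape $\lambda$ has $\lambda_1$ columns.

(a) In the Vandermonde determinant of a column of size $b$, each monomial has the exponents $0,1,\dots,b-1$ in some order. So each monomial of $\Delta_C$ omits exactly one variable per column, and contains $n-\lambda_1$ variables. Taking linear combinations introduces no new monomials.

(b) Suppose a monomial gives equal exponents to two variables in the same column. Swapping them fixes the monomial and negates the polynomial, so the coefficient of that monomial is zero. Each monomial that does occur therefore has distinct exponents within every column. In particular, it omits at most one variable per column. ∎

**Proof of Proposition 3.** Let $A=\sum_\sigma h(\sigma)\sigma$, so that $\hat h_\lambda$ is the matrix of $A$ on $V_\lambda$. For an $s$-tuple $I$ of distinct indices and exponents $a_1,\dots,a_s\ge0$, write $x_I^a=x_{i_1}^{a_1}\cdots x_{i_s}^{a_s}$. Then

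$$A\,x_I^a=\sum_J h(\sigma(I)=J)\;x_J^a.\tag{A.1}$$

Every monomial containing at most $s$ variables has the form $x_I^a$. By Lemma 2(a), the marginals thus determine $\hat h_\lambda$ linearly whenever $\operatorname{ord}(\lambda)\le s$.

Conversely, take $a=(1,2,\dots,s)$. The monomials $x_I^a$ are then distinct and form a basis of a representation $M$. By (A.1), the matrix of $A$ in this basis is the table of marginals. Decompose $M$ into irreducibles. If $V_\lambda$ occurs, there is an injective linear map $\varphi:V_\lambda\to M$ commuting with $S_n$. For $C$ of shape $\lambda$, the polynomial $\varphi(\Delta_C)$ is nonzero and alternates on $C$. Its monomials contain $s$ variables, so $\operatorname{ord}(\lambda)\le s$ by Lemma 2(b). After a change of basis independent of $h$, the table of marginals is therefore a direct sum of matrices $\hat h_\lambda$ with $\operatorname{ord}(\lambda)\le s$. ∎

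**Proof of Lemma 5.** Write $V_\mu$ in the variables of $X$ and $V_\nu$ in those of $\bar X$. Because these sets of variables are disjoint, multiplication identifies the representation $V_\mu\otimes V_\nu$ with the span $W$ of the products $\Delta_C\Delta_D$ in (5.4).

(a) By (5.4), $W\subseteq V_{\mu+\nu}$.

(b) If $c^\lambda_{\mu\nu}>0$, there is an injective linear map $\varphi:W\to V_\lambda$ commuting with $S_p\times S_q$. Every swap within a column of $C\cup D$ belongs to this subgroup. Hence $\varphi(\Delta_{C\cup D})$ is nonzero and alternates on $C\cup D$. Choose one of its monomials. It contains exactly $\operatorname{ord}(\lambda)$ variables by Lemma 2(a), and at least $\operatorname{ord}(\mu+\nu)=\operatorname{ord}(\mu)+\operatorname{ord}(\nu)$ variables by Lemma 2(b). ∎

**Proof of Theorem 6.** Apply Proposition 3 to $f$ at order $k$ and to $g$ at order $\ell$. By (5.5), this supplies every $\hat f_\mu$ and $\hat g_\nu$ of order at most $s$. If $\lambda\trianglerighteq\lambda^{MIN}$, then $\operatorname{ord}(\lambda)\le s$, and by Lemma 5(b) no other coefficient appears in (5.3). So Join computes $\hat h_\lambda$ exactly. Proposition 3, applied to $h$ at order $s$, now gives the marginals. ∎

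**Proof of Theorem 7.** We have $\operatorname{ord}(\mu+(q))=\operatorname{ord}(\mu)\le s$, so $\mu+(q)\trianglerighteq\lambda^{MIN}$ by (2.1). A $(\mu,(q))$-block exists by Lemma 5(a). Since $\rho_{(q)}$ is identically 1, Equation (5.2) shows that every such block equals

$$\sum_{\sigma\in S_p\times S_q}h(\sigma)\,\rho_\mu(\sigma_p)=\hat f_\mu.$$

Exchanging the two cliques gives the statement for $g$. ∎

**Proof of Corollary 8.** By Proposition 3, the marginals of $h$ supply $\hat h_\lambda$ for all $\lambda\trianglerighteq\lambda^{MIN}$. By Theorem 7, Split reads from these matrices every $\hat f_\mu$ with $\mu\trianglerighteq\mu^{MIN}$ and every $\hat g_\nu$ with $\nu\trianglerighteq\nu^{MIN}$. Normalization changes nothing, because $\hat f_{(p)}=\hat g_{(q)}=1$. Proposition 3 at orders $k$ and $\ell$ gives the marginals of $f$ and $g$. ∎

**Proof of Proposition 9.** If $\mu+\nu\trianglerighteq\kappa$, take $\lambda=\mu+\nu$ and apply Lemma 5(a).

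Conversely, suppose that $c^\lambda_{\mu\nu}>0$ with $\lambda\trianglerighteq\kappa$. Take the monomial chosen in the proof of Lemma 5(b), fix $r\ge1$, and count the variables with exponent less than $r$. The Vandermonde expansion for shape $\lambda$ shows that there are exactly $\lambda_1+\dots+\lambda_r$ of them. Since the exponents are distinct within each column $B$ of $C\cup D$, there are at most

$$\sum_{B}\min(r,|B|)=\sum_{i\le r}(\mu_i+\nu_i).$$

Thus $\mu+\nu\trianglerighteq\lambda\trianglerighteq\kappa$. ∎
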